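\documentclass[a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}{Claim}[theorem]

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\freq}{\mathsf{freq}}
\newcommand{\loss}{\mathsf{loss}}
\newcommand{\fit}{\mathsf{fit}}
\newcommand{\eps}{\varepsilon}
\newcommand{\at}[2]{\mathtt{#1}\,{:}\,\mathsf{#2}}

\title{Inference of Star-Deterministic Shape Graphs\\ of Bounded Width from Untyped Random Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the inference of Shape Expression Schemas from RDF data that carries no types, so that the types themselves must be discovered. The input consists of independent random trees generated by an unknown shape graph, each edge of which independently produces a Bernoulli, Poisson, or positive Poisson number of children. We treat shape graphs that are \emph{star-deterministic} (a label is repeated within a type definition only under stars) and have \emph{width} at most $k$ (it suffices that each label has at most $k$ target types). For every fixed $k$ we give an algorithm that outputs a shape graph whose distribution is within total variation distance $\eps$ of the goal. Its running time is polynomial in the number of labels, in $1/\eps$, and in a bound on the expected size of the tree generated by any type. The goal may be recursive, and its types need not be statistically distinguishable. The output is acyclic and in general larger than the goal. If disjunction is added, the same task is as hard as learning parity with noise, already for width $2$.
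\end{abstract}

\section{Introduction}

RDF data is often published long before anyone writes a schema for it. Recovering a schema from the data involves two tasks: finding out what the types are, and finding their definitions. Groz, Lemay, Staworko, and Wieczorek~\cite{GLSW21} study the second task for \emph{shape graphs}, the fragment of Shape Expression Schemas (ShEx) without disjunction and grouping~\cite{SBL15,SW19}. Their algorithm is told all types of every node, and it relies on a characteristic graph whose size may be exponential. A subsequent paper~\cite{GLSW22} identifies obstacles to feasible inference in the same framework.

We ask whether both tasks can be solved from a polynomial amount of data that is typical of the schema. As an illustration, take the following schema of a library.
\begin{align*}
\mathsf{Shelf}&\to \at{holds}{Book}^{*},\ \at{holds}{Thesis}^{*}\\
\mathsf{Book}&\to \at{title}{str},\ \at{author}{Person}^{*},\ \at{author}{Team}^{*},\ \at{cites}{Book}^{*},\ \at{cites}{Thesis}^{*}\\
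\mathsf{Thesis}&\to \at{title}{str},\ \at{author}{Person},\ \at{cites}{Book}^{+}\\
\mathsf{Person}&\to \at{name}{str},\ \at{email}{str}^{?}\\
\mathsf{Team}&\to \at{name}{str},\ \at{member}{Person}^{+}
\end{align*}
Once every $?$ is given a probability, and every $*$ and $+$ a rate, the schema generates random descriptions of shelves. The learner sees only their edge labels. Nothing tells it that there are two kinds of documents or two kinds of authors. This schema is \emph{star-deterministic}, because a label that is repeated within a definition occurs there only with $*$. It has \emph{width} $2$, because no label leads to more than two types.

Our main result (Theorem~\ref{thm:main}) is that star-deterministic shape graphs of any fixed width are learnable in polynomial time from such untyped samples, given a bound on the expected size of the tree generated by any type. The output is a shape graph that generates almost the same distribution as the goal. It therefore accepts almost all future data, and almost all data that it generates is valid for the goal. We need no bound on the depth of the goal, no lower bound on its probabilities, and no separation between its types.

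The absence of a separation assumption is the difficult part. Fix a secret $v\in\{0,1\}^n$ and consider the types $t_{i,b}$, for $0\le i\le n$ and $b\in\{0,1\}$, with
\begin{equation}\label{eq:parity}
t_{i-1,b}\to \mathtt{0}\,{:}\,t_{i,b}^{?},\ \ \mathtt{1}\,{:}\,t_{i,b\oplus v_i}^{?}
\qquad\text{and}\qquad
t_{n,b}\to \at{odd}{str}^{?}.
\end{equation}
Each $\mathtt{0}$-edge and $\mathtt{1}$-edge has probability $1/2$. The $\mathtt{odd}$-edge has probability $9/10$ if $b=1$ and $1/10$ otherwise. The type of a node is then a hidden parity of the path that leads to it. If the two edges were an exclusive choice, inference would be exactly the problem of learning parity with noise~\cite{KMR94}. This obstacle is the reason why algorithms for probabilistic automata and hidden Markov models assume distinguishable states or nonsingular transitions~\cite{RST98,CT04,MR06,HKZ12}.

A shape graph cannot express an exclusive choice, and we show that this removes the obstacle. Two optional edges are sometimes taken together, and one subtree then gives independent evidence about the type of the other. By a dimension argument, among $k+1$ suitable disjoint subtrees at least one can be studied as if its type were visible. The types that escape this treatment lie along at most $k$ paths, which can be enumerated. Two further problems remain: the number of candidate definitions must not multiply from one level to the next, and neither must their error. We solve the first with a packing argument, and the second by always selecting candidates by their log-likelihood on fresh data.

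Sections~\ref{sec:basics} and~\ref{sec:framework} define the schemas and the learning problem. Section~\ref{sec:untyped} develops tools for inspecting untyped data, and Section~\ref{sec:templates} shows how to fit a single type. Section~\ref{sec:inference} contains the algorithm and its analysis. We review earlier work in Section~\ref{sec:related} and conclude in Section~\ref{sec:conclusions}.

\section{Basic notions}\label{sec:basics}

We write $P(f)$ for the mean of a function $f$ under a law $P$, $\TV$ for total variation distance, and $\KL$ for Kullback--Leibler divergence with natural logarithms. Pinsker's inequality states that $\TV\le\sqrt{\KL/2}$.

\paragraph{Trees and shape graphs.}
Trees are finite, rooted, and unordered, with edges labeled from a finite set $\Sigma$. Literals are leaves, and $|x|$ is the number of nodes of $x$. The multiplicities $0,1,?,*,+$ stand for the intervals $[0;0]$, $[1;1]$, $[0;1]$, $[0;\infty]$, $[1;\infty]$.

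\begin{definition}[Shape graph]
A \emph{shape graph} has a finite set $\Gamma$ of types, a root type $r$, and a multiplicity for each triple in $\Gamma\times\Sigma\times\Gamma$. Its \emph{edges} are the triples with nonzero multiplicity. A node \emph{satisfies} $t$ if each of its children can be assigned a type that it satisfies so that, for all $a$ and $s$, the number of $a$-children assigned $s$ belongs to the multiplicity of $(t,a,s)$. A tree is \emph{valid} if its root satisfies $r$.
\end{definition}

As in~\cite{GLSW21}, a pair $(t,a)$ is called a \emph{context}. Its edges are those of the form $(t,a,s)$. A nonempty context is \emph{starred} if all its edges have multiplicity $*$.

\begin{definition}
A shape graph is \emph{star-deterministic} if every context with more than one edge is starred. It has \emph{width} at most $k$ if for all $d\geq1$ and $a\in\Sigma$, at most $k$ types can be reached from $r$ by a path of $d$ edges whose last label is $a$.
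\end{definition}

All deterministic shape graphs~\cite{SW19} are star-deterministic. The width is at most $k$ whenever each label has at most $k$ target types.

\paragraph{Random trees.}
A \emph{count law} is one of $\Ber(p)$, $\Poi(\lambda)$, and $\Poi^+(\lambda)$, the last being $\Poi(\lambda)$ conditioned to be positive. Its \emph{rate} is $\lambda$ in the last two cases and $0$ in the first. We read $\Poi^+(0)$ as the constant $1$. If $N$ has a count law of rate $\lambda$, then $N$ conditioned on $N\ge1$ has law $\Poi^+(\lambda)$, and direct computation gives
\begin{equation}\label{eq:counts}
\lambda\le\E N,\qquad \mathrm{Var}\,N\le\E N,\qquad \Pr[N\ge2\mid N\ge1]\le\lambda,\qquad \E[N\mid N\ge1]\le1+\lambda .
\end{equation}

\begin{definition}[Stochastic shape graph]
A \emph{stochastic shape graph} $S$ attaches a count law to each edge of a shape graph: $\Ber(1)$ for $1$, $\Ber(p)$ with $0<p<1$ for $?$, and $\Poi(\lambda)$ or $\Poi^+(\lambda)$ with $\lambda>0$ for $*$ or $+$ respectively. A node of type $t$ draws, independently for each edge $(t,a,s)$, the number of its $a$-children of type $s$. The children continue independently. We denote by $P_t$ the law of the tree grown from $t$ with all types erased, and set $P_S=P_r$. We call $S$ \emph{$m$-bounded} if $\E|x|\le m$ under every $P_t$.
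\end{definition}

By induction on height, a tree has positive probability under $P_t$ exactly when its root satisfies $t$. An $m$-bounded shape graph may be recursive.

\section{Learning framework}\label{sec:framework}

Exact identification from arbitrary valid trees is impossible even for width $1$. Indeed, deterministic shape graphs define the set of $a$-paths of length at most $n$, for each $n$, and also the set of all $a$-paths, so Gold's argument applies~\cite{Gold67}. We use the model of Kearns et al.~\cite{KMR94} instead.

\begin{definition}\label{def:learn}
A class of stochastic shape graphs is \emph{learnable from untyped trees in polynomial time} if some algorithm does the following for every $m$-bounded $S$ in the class. Given $\Sigma$, $m$, $\eps$, and independent samples from $P_S$, it runs in time polynomial in $|\Sigma|$, $m$, and $1/\eps$, and with probability at least $1-\eps$ it returns a stochastic shape graph $H$ with $\TV(P_S,P_H)\le\eps$.
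\end{definition}

This guarantee has two consequences for $H$ as an ordinary schema. A tree drawn from $P_S$ is valid for $H$ with probability at least $1-\eps$. A tree drawn from $P_H$ is valid for $S$ with probability at least $1-\eps$.

The samples may also come from a single large graph with sharing and cycles. Take $n$ nodes of each type, let each node draw its counts as above, and send each edge to a uniformly random node of the target type. Exploring from $q$ given nodes of type $r$ yields $q$ independent samples unless some node is met twice. By Proposition~\ref{prop:moments}(a) below, this happens with probability at most $q^2m^3/n$.

The next observation, which is the argument of~\cite{KMR94}, explains why we exclude disjunction.

\begin{proposition}
Suppose that a type may also be defined by a fair exclusive choice between two edges. If deterministic models of this kind of width $2$ are learnable in polynomial time, by any hypotheses whose probabilities can be evaluated in polynomial time, then so is parity with noise rate $1/10$ under the uniform distribution.
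\end{proposition}
\begin{proof}
Make the choice in~\eqref{eq:parity} exclusive and take $t_{0,0}$ as the root. The model is $(n+2)$-bounded, and a sample is a uniform $u\in\{0,1\}^n$ with the bit $v\cdot u$ flipped with probability $1/10$. Learn with $\eps=1/20$, and let $g(u)$ be the more probable bit according to the hypothesis. Each $u$ with $g(u)\ne v\cdot u$ contributes at least $0.4\cdot2^{-n}$ to the distance, so $g$ errs on at most $1/8$ of the inputs. Hence $g(u)\oplus g(u\oplus e_i)=v_i$ for at least $3/4$ of all $u$, and majority voting recovers $v$.
\end{proof}

\section{Untyped data}\label{sec:untyped}

Until the end of Section~\ref{sec:inference} we fix an $m$-bounded star-deterministic $S$ of width at most $k$. We assume that $m$ and $1/\eps\ge2$ are integers. \emph{Polynomial} means at most $(km|\Sigma|/\eps)^{\mathrm{poly}(k)}$.

\paragraph{Layers and contexts.}
We cut every sample at depth $D=4m/\eps$. By Markov's inequality this changes $P_S$ by at most $\eps/4$. The \emph{location} of a node is the pair of its depth and its incoming label, and the root has a location of its own. We make a separate copy of each type for each location at which it can occur, and delete the edges leaving depth $D$. From now on $S$ is this layered shape graph. It is still $m$-bounded and star-deterministic, and each location has at most $k$ types.

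We also order the equally labeled children of every node uniformly at random. A context $(t,a)$ then draws a number of children from one count law $\nu_{t,a}$, of mean $\bar n_{t,a}\le m$, and their subtrees are independent with a common law $M_{t,a}$:
\[
P_t(x)=\prod_{a\in\Sigma}\Bigl(\nu_{t,a}(n_a)\prod_{i=1}^{n_a}M_{t,a}(x_{a,i})\Bigr).
\]
Here $x_{a,1},\dots,x_{a,n_a}$ are the subtrees at the $a$-children of the root. For a single edge $(t,a,s)$ we have $M_{t,a}=P_s$. For a starred context with rates $\lambda_s$ of sum $\lambda$, superposition of Poisson variables gives $\nu_{t,a}=\Poi(\lambda)$ and $M_{t,a}=\sum_s(\lambda_s/\lambda)P_s$. The \emph{rate} of a context is that of $\nu_{t,a}$. We denote the factor in parentheses by $C_{t,a}$, and regard it as the law of a tree whose root has only $a$-children.

Let $\freq(t)$ be the expected number of nodes generated with type $t$ in a sample, so that $\sum_t\freq(t)\le m$. An \emph{$\ell$-sample} is the subtree at a uniformly chosen node of location $\ell$ in a fresh sample. It fails if there is no such node. The choice does not look below $\ell$, so apart from failure the law of an $\ell$-sample is $\sum_t\pi_tP_t$, where $t$ ranges over the types of $\ell$ and $\sum_t\pi_t\le1$.

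\begin{proposition}\label{prop:moments}
For every type $t$ we have (a) $\E|x|^2\le m^3$ under $P_t$, and (b) $\pi_t\ge\freq(t)^2/m^3$.
\end{proposition}
\begin{proof}
(a) By the variance formula for random sums and $\mathrm{Var}\,N\le\E N$, the variance of $|x|$ is at most $\sum_a\bar n_{t,a}M_{t,a}(|x|^2)$. So $P_t(|x|^2)\le m^2+\sum_a\bar n_{t,a}M_{t,a}(|x|^2)$, and unfolding gives $P_t(|x|^2)\le m^2P_t(|x|)$.

(b) Let $Z$ count the nodes at the location of $t$, and $Z_t$ those of type $t$. With $0/0=0$ we have $\pi_t=\E[Z_t/Z]$. By Cauchy--Schwarz, $(\E Z_t)^2\le\E[Z_t/Z]\,\E[Z_tZ]\le\pi_tm^3$.
\end{proof}

\paragraph{Parameters.}
The following quantities and their inverses are polynomial. They are all fixed before any data is seen.
\begin{gather*}
h=kD+1,\qquad J=k(D+1)^k,\qquad \delta=\frac{\eps^2}{700m},\qquad \theta=\frac{\delta}{h|\Sigma|},\qquad c=\lceil|\Sigma|\ln(2/\theta)\rceil+1,\\
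\eta=\frac{\theta^2}{2c^2m^3},\qquad \tau=\frac{\delta^4\theta\eta}{32cm^2|\Sigma|J^2},\qquad \rho_1=\frac{\eta^{k+3}}{2^km^3},\\
\zeta=\frac{\tau}{16kW(\rho_1)},\qquad \lambda_0=\frac{\zeta}{8k},\qquad \rho_2=\frac{\eta^4\lambda_0^{k+1}}{3(k+1)!\,m^3},
\qquad\text{where } W(\rho)=\frac1\rho\Bigl(\frac{32}{\tau\rho}\Bigr)^k .
\end{gather*}
Note that $\lambda_0\le\tau\le\eta\le\theta/(cm)$, that $\rho_2\le\rho_1$, and that $S$ has at most $h|\Sigma|$ types. A type is \emph{frequent} if $\freq(t)\ge\eta$ and \emph{rare} otherwise.

\paragraph{Skeletons.}
A word $\alpha\in\Sigma^*$ names the node reached by moving, for each letter in turn, to the first child with that label. It is \emph{present} if this node exists, and $p_t(\alpha)$ is the probability of that event under $P_t$. We let $N_{\alpha a}$ be the number of $a$-children of $\alpha$.

A \emph{skeleton} at a location is a nonempty prefix-closed set $R$ of words that do not lead below depth $D$. Its maximal words are its \emph{leaves}. A \emph{side} of $R$ is a pair $(\alpha,a)$ such that $\alpha\in R$ lies above depth $D$ and $\alpha a\notin R$. The \emph{content} of the side is the tree formed by the node $\alpha$, its $a$-children, and their subtrees. A skeleton with at most $k$ leaves has at most $h$ words and at most $h|\Sigma|$ sides.

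A skeleton is \emph{firm} for $t$ if every $\alpha\in R$ has $p_t(\alpha)\ge\eta$ and, when followed from $t$ in $S$, passes only through non-starred contexts of rate below $\lambda_0$. Each $\alpha\in R$ then determines a type $t_\alpha$.

\paragraph{Views and probes.}
A \emph{test} is a function on trees with $0\le f(x)\le|x|/m$. Under each of the laws $P_t$, $M_{t,a}$, and $C_{t,a}$, a test has mean at most $1$ and second moment at most $m$.

A \emph{view} from $\ell$ extracts from an $\ell$-sample a real weight $\omega$ and a list of trees $y_i$, called its \emph{parts}. The weight is $0$ if the sample fails or a required node is missing. There are three kinds of views.
\begin{itemize}
\item A \emph{sibling view} is given by a label $a$. It requires the first $k+1$ of the $a$-children of the root. Its parts are their subtrees, and its weight is $1$.
\item A \emph{leaf view} is given by a skeleton $R$ with $k+1$ leaves and a filter. It requires all of $R$, and its parts are the subtrees at the leaves.
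\item A \emph{side view} is given by a skeleton $R$ with at most $k$ leaves and a filter. It requires all of $R$, and its parts are the contents of the sides.
\end{itemize}
A \emph{filter} selects at most $k$ nonempty words $\beta\in R$, and for each of them a set $X_\beta$ of at most $k$ multiples of $\zeta^{k+1}/m^k$ in $[\zeta,m+1]$. It defines the weight
\[
\omega=\prod_\beta\chi_\beta(N_\beta),\qquad\text{where}\qquad \sum_{n\ge1}\chi_\beta(n)\frac{z^n}{n!}=z\prod_{\xi\in X_\beta}(1-z/\xi)^2 .
\]
Each skeleton has polynomially many filters, and $|\omega|$ is at most the polynomial quantity $\Omega=((2k+1)!\,(2/\zeta)^{2k})^k$. In every view, once we condition on the presence and the hidden types of the required nodes, the parts and the weight are mutually independent.

A \emph{probe} of part $i$ of a view is a functional on tests of the form
\begin{equation}\label{eq:probe}
\Lambda(f)=\sum_{j}\gamma_j\,\E\bigl[\omega\,g_j(y_{i_j})\,f(y_i)\bigr].
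\end{equation}
The sum has at most $k$ terms. The parts $i_j$, called \emph{anchors}, are distinct and different from $i$, and the $g_j$ are tests. The \emph{coefficients} $\gamma_j$ are multiples of $\tau/(32k)$ with $|\gamma_j|\le W(\rho_2)$. The value $\Lambda(f)$ is the mean of an observable variable with polynomial second moment, so it can be estimated from untyped samples.

\begin{definition}
A view \emph{exposes} laws $Q_i$, one for each part, with \emph{strength} $\rho\in\{\rho_1,\rho_2\}$ if the following holds. There are weights $\pi'_1,\dots,\pi'_k\ge0$ of sum at most $1$ with $\pi_1'\ge\rho$, and laws $Q_{s,i}$ with $Q_{1,i}=Q_i$ under which tests have mean at most $1$, such that for all $i\ne j$ and all tests $f,g$,
\[
\Bigl|\E[\omega f(y_i)g(y_j)]-\sum_s\pi'_sQ_{s,i}(f)Q_{s,j}(g)\Bigr|\le\frac{\tau}{16kW(\rho)}.
\]
\end{definition}

The next proposition says that a probe either measures an exposed law correctly or supplies a new anchor, and that the latter can happen at most $k$ times. It adapts the method of Feldman, O'Donnell, and Servedio~\cite{FOS08} for mixtures of product distributions.

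\begin{proposition}\label{prop:anchors}
Suppose that a view exposes the laws $Q_i$. Among the sequences of pairs $(i_j,g_j)$ of distinct parts and tests, some can be declared \emph{separated} so that:
\begin{enumerate}
\item the empty sequence is separated, and no separated sequence has more than $k$ entries;
\item every separated sequence has coefficients such that, for each other part $i$ and each test $f$, either the probe~\eqref{eq:probe} satisfies $|\Lambda(f)-Q_i(f)|\le\tau/8$, or appending $(i,f)$ gives a separated sequence.
\end{enumerate}
\end{proposition}
\begin{proof}
Discard the indices with $\pi_s'=0$ and use the inner product $\langle u,v\rangle=\sum_s\pi'_su(s)v(s)$. To the pair $(i,f)$ associate the vector $u(s)=Q_{s,i}(f)$, of norm at most $1$. Let $\kappa=\tau\rho/32$. Call a sequence separated if each of its vectors $u_j$ is at distance at least $\kappa$ from the span of the earlier ones. The dimension is at most $k$, which gives (1).

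Let $e$ be the vector with $\langle e,u\rangle=u(1)$ for all $u$. Its norm is at most $1/\rho$. Let $\Pi$ be the orthogonal projection on the span of a separated sequence, and write $\Pi e=\sum_j\gamma_ju_j$. The $u_j$ span a parallelotope of volume at least $\kappa^k$, and any subfamily spans one of volume at most $1$. So each $u_j$ is at distance at least $\kappa^k$ from the span of all the others, and $|\gamma_j|\le\kappa^{-k}/\rho=W(\rho)$.

If $(i,f)$ cannot be appended, then its vector $u$ satisfies
\[
|\langle\Pi e,u\rangle-Q_i(f)|=|\langle e-\Pi e,\,u-\Pi u\rangle|\le\kappa/\rho=\tau/32 .
\]
Rounding the $\gamma_j$ towards zero to multiples of $\tau/(32k)$ adds at most $\tau/32$. Replacing the inner products $\langle u_j,u\rangle$ by the expectations in~\eqref{eq:probe} adds at most $\tau/16$.
\end{proof}

We now identify two sources of exposing views.

\begin{proposition}\label{prop:siblings}
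If $\freq(t)\ge\eta^2$ and $(t,a)$ has rate at least $\lambda_0$, then the sibling view for $a$ from the location of $t$ exposes $k+1$ copies of $M_{t,a}$ with strength $\rho_2$.
\end{proposition}
\begin{proof}
Given the type $s$ of the root and the presence of $k+1$ children, the parts are independent with law $M_{s,a}$, so the error is $0$. The weight of $t$ is $\pi_t\Pr[N_a\ge k+1]$. Here $\pi_t\ge\eta^4/m^3$ by Proposition~\ref{prop:moments}, and the probability is at least $\Pr[\Poi(\lambda_0)=k+1]\ge\lambda_0^{k+1}/(3(k+1)!)$.
\end{proof}

For a skeleton there is a complication. Another type of the same location may follow the skeleton through starred contexts, and its parts are then dependent. Filters cancel such types.

\begin{proposition}\label{prop:filter}
Let $t$ be frequent and let $R$ be firm for $t$. If $R$ has $k+1$ leaves, then some leaf view on $R$ exposes the laws $P_{t_\alpha}$ of its leaves. If $R$ has at most $k$ leaves, then some side view on $R$ exposes the laws $C_{t_\alpha,a}$ of its sides. In both cases the strength is $\rho_1$.
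\end{proposition}
\begin{proof}
For each type $s$ at the location of $t$, follow $R$ from $s$ through non-starred contexts, each of which has at most one target. If no starred context is met, call $s$ \emph{clean}. The type $t$ is clean. For every other $s$, pick a word $\beta_s\in R$ whose last step, and no earlier step, uses a starred context.

The filter selects the words $\beta_s$. For such a word $\beta=\alpha a$, consider the rates of the contexts $(s',a)$, where $s'$ ranges over the at most $k$ types at the location of $\alpha$. Let $X_\beta$ consist of those rates that are at least $\zeta$, rounded up to the grid. For a count $N$ of rate $\lambda$,
\[
\varphi_\beta(\lambda):=\E[\chi_\beta(N)\mid N\ge1]=\frac{\lambda}{e^\lambda-1}\prod_{\xi\in X_\beta}(1-\lambda/\xi)^2\ \ge0,\qquad \varphi_\beta(0)=1.
\]
Let $\lambda$ be one of the rates considered.
\begin{itemize}
\item If $\lambda\ge\zeta$, then $|1-\lambda/\xi|$ is at most $(\zeta/m)^k$ for one $\xi$ and at most $m/\zeta$ for the others. So $\varphi_\beta(\lambda)\le\zeta$.
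\item If $\lambda<\zeta$, then $\varphi_\beta(\lambda)\le1$.
\item If $\lambda<\lambda_0$, then moreover $\varphi_\beta(\lambda)\ge(1-\lambda/2)(1-2k\lambda/\zeta)\ge1/2$.
\end{itemize}

For an assignment $\sigma$ of types to $R$, let $\pi(\sigma)$ be the probability that $R$ is present with these types. Let $\lambda_{\sigma,\beta}$ be the resulting rate at $\beta$, and $Q_{\sigma,i}$ the resulting law of part $i$. Conditional independence gives
\[
\E[\omega f(y_i)g(y_j)]=\sum_\sigma\Bigl(\pi(\sigma)\prod_\beta\varphi_\beta(\lambda_{\sigma,\beta})\Bigr)Q_{\sigma,i}(f)\,Q_{\sigma,j}(g).
\]
Suppose that $s$ is not clean. All possible assignments with root type $s$ use the same starred context at $\beta_s$. If its rate is at least $\zeta$, they all carry a factor of at most $\zeta$. Otherwise $\beta_s$ is present with probability less than $\zeta$ under $P_s$. In both cases their total weight is at most $\zeta\pi_s$. The types that are not clean thus contribute at most $\zeta$, which is the permitted error.

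A clean type $s$ has at most one possible assignment, of weight at most $\pi_s$. Under $P_t$ the steps of $R$ are independent, so $R$ is present with probability at least $\eta^{k+1}$. The weight of $t$ is therefore at least $(\eta^2/m^3)\,\eta^{k+1}2^{-k}=\rho_1$.
\end{proof}

\section{Templates of shape graphs}\label{sec:templates}

\paragraph{Hypotheses.}
The only \emph{type hypothesis} of depth $D$ is the leaf. A type hypothesis of depth $d<D$ assigns to each label a \emph{fragment} $(\nu,H)$, consisting of a count law and a hypothesis of depth $d+1$. A \emph{hypothesis} is a type hypothesis or a finite mixture of type hypotheses. A mixture may occur in a fragment only with a Poisson count law. The \emph{trivial} hypothesis $\bot$ has all fragments equal to $(\Ber(0),\bot)$. Subhypotheses are stored by pointers.

A type hypothesis is an acyclic star-deterministic stochastic shape graph. A fragment $(\Poi(\lambda),\sum_jq_jH_j)$ stands for $*$-edges of rates $\lambda q_j$, and a fragment with $\Ber(0)$ stands for no edge.

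To compare hypotheses we smooth them. Let $\tilde H$ be the law obtained by replacing every count law $\nu$ in $H$ with $\tilde\nu(n)=(1-\theta)\nu(n)+\theta2^{-n-1}$, and let $\loss_H(x)=-\ln\tilde H(x)$. We use the same notation for fragments. The bound $\tilde\nu(n)\ge\theta2^{-n-1}$ does not depend on $\nu$, so products of such bounds pass through mixtures, and
\[
0\le\loss_H(x)\le c|x| .
\]
Hence $\loss_H/(cm)$ is a test, which we call the \emph{loss test} of $H$. For a fixed law $M$, the quantities $M(\loss_H)$ and $\KL(M\|\tilde H)$ differ by the entropy of $M$, so minimizing one minimizes the other.

\paragraph{Goals and budgets.}
A \emph{goal} is the law $P_r$ or the law $M_{t,a}$ of a nonempty context. We regard it as a formal mixture of the types of one location, and call it \emph{pure} if it involves a single type. We define \emph{budgets} from the bottom up by
\[
b(t)=20\delta+cm\cdot[t\text{ is rare}]+\sum_a\bar n_{t,a}\,b(M_{t,a}),\qquad b\Bigl(\sum_sq_sP_s\Bigr)=\sum_sq_s\,b(s),
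\]
where empty contexts contribute $0$. On unfolding, the local term of each type $t$ is counted $\freq(t)$ times. Hence
\begin{equation}\label{eq:budget}
b(r)\le20\delta m+h|\Sigma|\,\eta\,cm\le21\delta m\le\eps^2/32 .
\end{equation}
A hypothesis $H$ \emph{solves} a goal $M$ if $\KL(M\|\tilde H)\le b(M)$ and, in case $M$ is pure, $H$ is a type hypothesis.

\paragraph{Templates.}
A \emph{template} $T$ is a skeleton $R$ with at most $k$ leaves, together with a fragment for each side. Given a probability $p_{\alpha a}$ for every nonempty word $\alpha a\in R$, we obtain a type hypothesis $T[p]$ by giving the step from $\alpha$ to $\alpha a$ the count law $\Ber(p_{\alpha a})$.

A \emph{pattern} is a nonempty prefix-closed set $U\subseteq R$. We write $T[U]$ for $T[p]$ with $p$ the indicator of $U$. A pattern is determined by how far it extends towards each leaf, so there are at most $(D+1)^k$ patterns.

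\begin{definition}
Let $T$ be a template whose skeleton $R$ is firm for $t$. Let $p^*_{\alpha a}=p_t(\alpha a)/p_t(\alpha)$, and let $q^*(U)$ be the probability under $P_t$ that $U$ is the set of present words of $R$. We say that $T$ \emph{suits} $t$ if both $H=T[p^*]$ and $H=\sum_Uq^*(U)\,T[U]$ satisfy $\KL(P_t\|\tilde H)\le b(t)-10\delta$. A set of templates is \emph{complete} for a location if it contains a template suiting each type of that location.
\end{definition}

The hypothesis $\bot$ is a template whose skeleton is just the empty word. It suits every rare type, because $\KL(P_t\|\tilde\bot)\le cm$. For the other types it is enough to get each side right.

\begin{proposition}\label{prop:suits}
Let $T$ be a template whose skeleton is firm for $t$. Suppose that the fragment $F$ of each side $(\alpha,a)$ satisfies
\begin{equation}\label{eq:side}
p_t(\alpha)\,\KL(C_{t_\alpha,a}\|\tilde F)\le p_t(\alpha)\,\bar n_{t_\alpha,a}\,b(M_{t_\alpha,a})+7\theta .
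\end{equation}
Then $T$ suits $t$.
\end{proposition}
\begin{proof}
Unfold $b(t)$ along the skeleton, using $\bar n_{t_\alpha,a}\ge p^*_{\alpha a}$ at its steps. This shows that the first terms on the right of~\eqref{eq:side} sum to at most $b(t)-20\delta$. The second terms sum to at most $7\theta h|\Sigma|=7\delta$.

Let $G$ be the event that $N_\beta=1$ for all present nonempty $\beta\in R$. By~\eqref{eq:counts} it fails with probability at most $h\eta$. Let $H$ be either hypothesis of the definition. For $x\in G$ with pattern $U$ and side contents $y_{\alpha,a}$,
\[
P_t(x)\le q^*(U)\prod C_{t_\alpha,a}(y_{\alpha,a}),\qquad
\tilde H(x)\ge(1-\theta)^hq^*(U)\prod\tilde F_{\alpha,a}(y_{\alpha,a}),
\]
with both products over the sides that have $\alpha\in U$. The content of a side is independent of the counts along the skeleton, and divergences are nonnegative. So $G$ contributes to $\KL(P_t\|\tilde H)$ at most $2\theta h\le2\delta$ plus the sum of the left-hand sides of~\eqref{eq:side}.

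Outside $G$ we use $\ln(P_t(x)/\tilde H(x))\le c|x|$. By Cauchy--Schwarz this contributes at most $c\sqrt{h\eta m^3}\le\delta$. The total is at most $b(t)-20\delta+7\delta+2\delta+\delta$.
\end{proof}

The last result of this section fits a goal by statistical queries in the sense of Kearns~\cite{Kearns98}. It is essential that the tolerance $\tau$ does not depend on the number of templates.

\begin{proposition}\label{prop:fit}
There is a procedure $\fit$ that takes a nonempty set $\mathcal T$ of templates, adaptively asks for the values of tests, and returns two hypotheses. Whatever the answers, its number of steps is at most $|\mathcal T|^k$ times a polynomial. If $\mathcal T$ is complete for the location of a goal $M$, and each test $f$ is answered within $\tau$ of $M(f)$, then one of the two hypotheses solves $M$.
\end{proposition}
\begin{proof}
A loss test reveals an expected loss up to $cm\tau$. So we can select the best of any number of hypotheses with regret at most $2cm\tau\le\delta$.

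\emph{The first hypothesis} is meant for a pure goal $P_t$. For each template $T$ and each word $\alpha$ of its skeleton, ask the test $[\alpha\text{ is present}]/m$. Let $\hat p_{\alpha a}$ be the ratio of the answers for $\alpha a$ and $\alpha$, clipped to $[0,1]$, or $0$ if it is undefined. Return the best of the hypotheses $T[\hat p]$.

If $T$ suits $t$, then $p_t(\alpha)\ge\eta$ on its skeleton, so each $\hat p_{\alpha a}$ is within $4m\tau/\eta$ of $p^*_{\alpha a}$. The likelihood of $x$ has at most $|x||\Sigma|$ factors that depend on $p$, and each is at least $\theta/4$. Passing from $p^*$ to $\hat p$ therefore changes the expected loss by at most $m|\Sigma|\cdot(4/\theta)\cdot4m\tau/\eta\le\delta$. The returned hypothesis has divergence at most $b(t)-8\delta$.

\emph{The second hypothesis} is meant for a mixture. For each $k$-tuple of templates, list the hypotheses $T[U]$ for all templates $T$ in the tuple and all their patterns $U$. Call them $H_1,\dots,H_n$, where $n\le J$. For $z$ in the probability simplex, let $\Phi(z)$ be the expected loss under $M$ of the mixture with weights $(1-\delta)z_j+\delta/n$.

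We minimize $\Phi$ greedily, as in~\cite{LB99}. Let $\mu=\delta^3/J^2$. Starting anywhere, replace $z$ by the best of the points $(1-\mu)z+\mu e_j$, and do this $\lceil\mu^{-1}\ln(cm/\delta)\rceil$ times. Write $\Delta=\Phi(z)-\min\Phi\le cm$. Since $\Phi$ is convex, its derivative in some direction $e_j-z$ is at most $-\Delta$. Since all mixture weights are at least $\delta/J$, its second derivative along that segment is at most $(J/\delta)^2$. After one step the gap is thus at most
\[
(1-\mu)\Delta+\tfrac12\mu^2(J/\delta)^2+2cm\tau\le(1-\mu)\Delta+\mu\delta,
\]
and the final gap is at most $2\delta$. Return the best result over all tuples.

Some tuple contains a template suiting each type of the location. By joint convexity of $\KL$, some mixture of its $H_j$ has divergence at most $b(M)-10\delta$ from $M$. The factor $1-\delta$ costs at most $2\delta$, the greedy search $2\delta$, and the final selection $\delta$. The result is within budget.
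\end{proof}

\section{Inference of shape graphs}\label{sec:inference}

The algorithm builds for each location $\ell$ a set $\mathcal T(\ell)$ of templates and a list $K(\ell)$ of hypotheses, both initially $\{\bot\}$. It also keeps a \emph{pool} of tests for each location, initially empty. Every expectation it needs is estimated to within $\tau/8$ from fresh samples.

\begin{enumerate}
\item Draw polynomially many trees, and let $A$ be the set of words that are present below some node of some tree. Only skeletons whose leaves belong to $A$ are used from now on.

\item Process the locations in order of decreasing depth. For a location $\ell$ do the following.
\begin{enumerate}
\item \emph{Build the templates.} A \emph{candidate} for a side is a fragment $(\nu,H)$ in which the parameter of $\nu$ is a multiple of $\eta$ not exceeding $m$, and $H$ belongs to the list $K$ of the location to which the side leads.

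Enumerate all side views from $\ell$, all choices of at most $k$ anchors with the loss test of a candidate on each, and all coefficients. For each side that is not an anchor, pick the candidate whose loss test has the smallest estimated value under the resulting probe. Complete the template with candidates at the anchors in all possible ways, and add the results to $\mathcal T(\ell)$.

\item \emph{Build the list.} If $\ell$ is not the root location, perform rounds $0,\dots,k$. In each round:
\begin{enumerate}
\item Enumerate all probes of a part located at $\ell$, in all sibling views and leaf views, whose anchor tests come from the current pools of the anchors' locations.
\item For each probe, run $\fit$ on $\mathcal T(\ell)$ and answer its tests with the estimated values of the probe.
\item Estimate every probe on every test asked in this round. \emph{Retain} a maximal set of probes such that the estimates of any two differ by more than $\tau/2$ on one of these tests.
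\item For the retained probes only, add the outputs of their runs to $K(\ell)$ and the tests asked in their runs to the pool of $\ell$.
\end{enumerate}
\end{enumerate}

\item Run $\fit$ on the templates of the root location, answering each test $f$ with an estimate of $P_r(f)$. Return its first hypothesis $H$, without smoothing.
\end{enumerate}

\begin{theorem}\label{thm:main}
For every fixed $k$, star-deterministic stochastic shape graphs of width at most $k$ are learnable from untyped trees in polynomial time. On an $m$-bounded goal the algorithm uses time and samples $(km|\Sigma|/\eps)^{\mathrm{poly}(k)}$, and its output is an acyclic star-deterministic stochastic shape graph.
\end{theorem}

We prove the theorem with four claims. In all of them we assume that every estimate is accurate, that $|A|$ is polynomial, and that $A$ contains every word $\alpha$ with $p_t(\alpha)\ge\eta$ for some frequent $t$. These assumptions are discharged at the end. A goal is \emph{solved} if some hypothesis in the final list $K$ of its location solves it.

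First, the lists do not grow from one level to the next.

\begin{claim}\label{cl:size}
The algorithm makes polynomially many estimates and builds polynomially many hypotheses.
\end{claim}
\begin{proof}
Condition on the hidden types of the required nodes in~\eqref{eq:probe}. This shows that every probe of a subtree at $\ell$ has the form $\Lambda(f)=\sum_sz_sP_s(f)$, where $s$ ranges over the types of $\ell$, the vector $z$ does not depend on $f$, and $\|z\|_1\le kW(\rho_2)\Omega$.

Two probes retained in the same round differ by more than $\tau/4$ on some test, so their vectors are more than $\tau/4$ apart in the $\ell_1$ norm. By comparing volumes, a round retains at most
\[
L=\bigl(1+8kW(\rho_2)\Omega/\tau\bigr)^k
\]
probes, however many were enumerated. Hence $|K(\ell)|\le2(k+1)L+1$ at every location.

The other bounds follow from this one in order, with no recursion on depth. The sizes of the lists bound $|\mathcal T(\ell)|$ by a polynomial. This bounds the number of tests in a run of $\fit$. A pool collects the tests of at most $(k+1)L$ runs. Finally, a probe uses at most $k$ tests from the pools.
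\end{proof}

The next claim is the heart of the proof.

\begin{claim}\label{cl:one}
Suppose that a sibling view, or a leaf view with leaves in $A$, exposes goals $M_0,\dots,M_k$, and that the template sets at their locations are complete. Then at least one of these goals is solved.
\end{claim}
\begin{proof}
Suppose that none is. Number the parts in the order in which their locations are processed, breaking ties arbitrarily. We construct tests $g_0,\dots,g_k$ such that $g_i$ is in the pool of the location of part $i$ after round $i$ at that location, and $(0,g_0),\dots,(i,g_i)$ is separated.

Assume that $g_0,\dots,g_{i-1}$ are given. They are all in their pools when round $i$ starts at the location of part $i$. So this round enumerates the probe $\Lambda$ of part $i$ that has these anchors and the coefficients of Proposition~\ref{prop:anchors}. By maximality, some retained probe $\Lambda'$ is within $\tau/2+2\cdot\tau/8$ of $\Lambda$ on all tests of the round. The answers given in the run of $\Lambda'$ are therefore within $7\tau/8$ of the values of $\Lambda$.

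The outputs of this run are added to the list and do not solve $M_i$. By Proposition~\ref{prop:fit}, the run asked a test $g_i$ whose answer differs from $M_i(g_i)$ by more than $\tau$. This test is added to the pool, and $|\Lambda(g_i)-M_i(g_i)|>\tau/8$. By Proposition~\ref{prop:anchors}(2), appending $(i,g_i)$ keeps the sequence separated.

We end with a separated sequence of $k+1$ entries, contrary to Proposition~\ref{prop:anchors}(1).
\end{proof}

It follows that the unsolved goals that matter for a type lie along at most $k$ paths.

\begin{claim}\label{cl:complete}
For every location $\ell$, the set $\mathcal T(\ell)$ is complete.
\end{claim}
\begin{proof}
We use induction on decreasing depth, so Claim~\ref{cl:one} is available for goals located deeper than $\ell$. Rare types are suited by $\bot$. Let $t$ be a frequent type of $\ell$.

\emph{The skeleton.} We grow a skeleton $R$ that is firm for $t$, starting from the empty word. Let $\alpha\in R$, and let $(t_\alpha,a)$ be a nonempty context whose goal is unsolved. We have $\freq(t_\alpha)\ge\freq(t)\,p_t(\alpha)\ge\eta^2$. By Proposition~\ref{prop:siblings} and Claim~\ref{cl:one}, the rate of this context is below $\lambda_0$. If $p_t(\alpha a)\ge\eta$, we add $\alpha a$ to $R$. In that case the context is not starred, because a starred context of rate below $\lambda_0$ has a child with probability less than $\eta$. So $R$ remains firm. We continue until nothing can be added.

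Suppose that $R$ has more than $k$ leaves, and take the prefix closure of $k+1$ of them. These leaves belong to $A$ and their goals are unsolved. By Proposition~\ref{prop:filter} a leaf view exposes these goals, which contradicts Claim~\ref{cl:one}. So $R$ has at most $k$ leaves.

\emph{Each side has a good candidate.} Let $(\alpha,a)$ be a side, and drop the subscripts $t_\alpha,a$. Obtain $\nu'$ from $\nu$ by rounding its parameter to a multiple of $\eta$, upwards for a rate and towards $1/2$ for a probability. Then $\nu\le e^{2\eta}\nu'$ pointwise. For $\Poi^+$ this follows from $\Poi^+(\lambda)(n)=\lambda^{n-1}/(n!\int_0^1e^{\lambda u}du)$, and the other cases are immediate. Hence $\KL(\nu\|\tilde\nu')\le2\eta+2\theta\le4\theta$. By the chain rule, the fragment $F=(\nu',H')$ satisfies
\[
\KL(C\|\tilde F)\le4\theta+\bar n\,\KL(M\|\tilde H').
\]
If the context is empty, take $H'=\bot$, and the last term vanishes. If $M$ is solved, take a hypothesis $H'$ of the list that solves it. This is a legal fragment, since a goal that is not pure comes with a Poisson count. If $M$ is unsolved, then the rate is below $\lambda_0$ and $p_t(\alpha a)<\eta$, so $p_t(\alpha)\bar n\le2\eta$ by~\eqref{eq:counts}. We then take $H'=\bot$ and get $p_t(\alpha)\bar n\,\KL(M\|\tilde\bot)\le2\eta cm\le2\theta$. In all cases some candidate satisfies~\eqref{eq:side} with $6\theta$ in place of $7\theta$.

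\emph{Good candidates are picked together.} By Proposition~\ref{prop:filter}, a side view on $R$ exposes the laws $C_{t_\alpha,a}$. In this view take a separated sequence that is maximal among those made of loss tests of candidates, with the coefficients of Proposition~\ref{prop:anchors}. Step 2(a) enumerates this choice. On every side that is not an anchor, maximality implies that the estimate for each candidate is within $\tau/4$ of the true mean of its loss test. The candidate picked is thus within $cm\tau/2\le\theta$ of the best one in divergence. At the anchors all candidates are tried. So some template in $\mathcal T(\ell)$ satisfies~\eqref{eq:side} on every side, and it suits $t$ by Proposition~\ref{prop:suits}.
\end{proof}

\begin{claim}
The output is within total variation distance $\eps$ of the original, untruncated goal.
\end{claim}
\begin{proof}
The root goal is pure. By Claim~\ref{cl:complete}, Proposition~\ref{prop:fit}, and~\eqref{eq:budget}, we have $\KL(P_r\|\tilde H)\le\eps^2/32$. Pinsker's inequality gives $\TV(P_r,\tilde H)\le\eps/8$.

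Generate a tree from $\tilde H$ in breadth-first order, tossing in each context a coin that selects the law $2^{-n-1}$ with probability $\theta$. Use the same random choices for $H$. The two trees coincide unless such a coin succeeds at one of the first $D$ nodes, or the tree drawn from $\tilde H$ has more than $D$ nodes. Therefore
\[
\TV(\tilde H,P_H)\le D|\Sigma|\theta+(m/D+\eps/8)\le\delta+3\eps/8 .
\]
Truncation cost $\eps/4$, and forgetting the order of siblings does not increase distances. The total is at most $3\eps/4+\delta\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to discharge the assumptions. Since $\sum_\alpha p_t(\alpha)\le m$, at most $h|\Sigma|m/\eta$ words must be in $A$. Each occurs in a sample with probability at least $\pi_t\eta\ge\eta^3/m^3$. So polynomially many trees contain them all except with probability $\eps/4$. By Markov's inequality their total size, and hence $|A|$, is polynomial except with probability $\eps/4$.

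As long as the estimates are accurate, Claim~\ref{cl:size} bounds their number by a polynomial fixed in advance. Each is an average, over fresh samples, of a variable with polynomial second moment. By Chebyshev's inequality and a union bound, polynomially many samples make them all accurate except with probability $\eps/4$. The total size of these samples is polynomial except with probability $\eps/4$.

A loss is computed by dynamic programming over pairs of a tree node and a stored hypothesis. Logarithms are evaluated to polynomially many digits, and the rounding error is absorbed in the estimation error. The algorithm returns $\bot$ if it exceeds its polynomial time bound, which can happen only on the excluded events.
\end{proof}

\section{Related work}\label{sec:related}

ShEx and shape graphs were formalized in~\cite{SBL15,SW19}, and their inference was studied in~\cite{GLSW21,GLSW22}. Those two papers seek exact identification from characteristic graphs, with no distribution on the data. Our guarantee is approximate and depends on a generative model, so the results are formally incomparable. In return we need neither types nor a specially constructed input. Gortworst et al.~\cite{GOOT26} fit recursive SHACL shapes to positive and negative example nodes, with exponential-time upper bounds. For XML, Bex et al.~\cite{BGNV10} bound the number of occurrences of each label, a parameter close to our width, and train probabilistic automata heuristically. Abiteboul et al.~\cite{AADMS12} fit the probabilities of a given schema.

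Stochastic tree languages have been identified in the limit, without polynomial sample bounds~\cite{COC01}. The classical polynomial-time algorithms for probabilistic automata assume distinguishable states~\cite{RST98,CT04}, and those for hidden Markov models and phylogenies assume well-conditioned matrices~\cite{MR06,HKZ12}. Another way around the parity obstacle of~\cite{KMR94} is to let the learner request conditional samples~\cite{KKMZ23,LM25}. Our probes draw a weak form of such access from passive data. Liu and Moitra~\cite{LM25} also use relative entropy to keep errors from compounding across levels.

Our closest technical ancestor is the algorithm of Feldman, O'Donnell, and Servedio~\cite{FOS08} for mixtures of $k$ product distributions, later improved by Chen and Moitra~\cite{CM19}. The idea of guessing a few coordinates and reading the others from pairwise correlations is theirs, and step 2(a) is a version of it. A mixture of $k$ binary product distributions is the case of a root with $k$ starred edges to types that have only optional leaves. For that case their algorithms are faster than ours, and the $n^{\Omega(\sqrt k)}$ statistical query lower bound of~\cite{CM19} for $n$ coordinates suggests that the exponent must grow with $k$. The new part here is the passage to unbounded depth, which rests on the filters and on Claims~\ref{cl:size}--\ref{cl:complete}.

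\section{Conclusions and future work}\label{sec:conclusions}

For star-deterministic shape graphs of bounded width and bounded expected size, a schema that reproduces the distribution of the data can be inferred from untyped random trees in polynomial time, with no separation between types. With disjunction the same task is as hard as learning parity with noise.

The theorem does not cover all shape graphs of bounded width. In a context such as $a\,{:}\,s^{?},\ a\,{:}\,s'^{?}$, a path of labels no longer determines a type, and our skeletons are not available. The algorithm is also far from practical. Its exponent is large, and it unrolls recursion and duplicates types, so it does not recover the original schema. Whether a schema of size close to that of the goal can be found in polynomial time is open.

\end{document}
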